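\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{\noindent{\bf Proof:}}{\hfill$\Box$\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\GI}{\mathcal{G}_I}

\begin{document}

\title{A Sharp $1-1/e$ Bound on the Interferer's Han/Kobayashi Rate for a Class of Z-interference Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liu and Goldsmith proved that the Han/Kobayashi region is the capacity region of a Z-interference channel under two conditions on the output entropy of the interfered receiver. We keep their first condition, that this entropy does not depend on the intended codeword, and weaken the second. A single i.i.d.\ input must still maximize the output entropy against every distribution of the interfering sequence, but the value of the maximum may vary. The resulting class of finite-alphabet channels contains their modulo-additive example with the second input confined to a subgroup. For this class we determine the worst-case loss of Han/Kobayashi coding in the rate $R_1$ of the interferer when the other rate $R_2$ is held fixed. If $(R_1,R_2)$ is achievable, then $((1-1/e)R_1,R_2)$ lies in the Han/Kobayashi region. We then construct modulo-additive channels showing that $1-1/e$ cannot be increased, even if the scheme is applied to blocks of any fixed length. On these channels both users can come arbitrarily close to their interference-free capacities at once, while the Han/Kobayashi sum rate misses the sum capacity by an arbitrarily large number of bits.
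\end{abstract}

\newpage

\section{Introduction}
In an interference channel, two transmitters address two separate receivers over a shared medium. The standard inner bound on the capacity region is that of Han and Kobayashi \cite{HK,CMGE}, in which each receiver decodes a prearranged part of the unwanted message. This bound is tight for a class of deterministic channels \cite{EGC}, for layered erasure one-sided channels \cite{ZG}, and for several further classes \cite{GNZ}. It gives the sum capacity near regular interference-free channels \cite{QFCWD}. It is within one bit of capacity for Gaussian channels \cite{ETW}, and within a channel-dependent additive gap for injective semi-deterministic channels \cite{TT}.

The bound is not always tight. Nair, Xia and Yazdanpanah \cite{NXY} found binary channels on which two-letter coding gives a larger weighted sum rate, by up to about two per cent in their table of examples. They explain the gain as follows: when the interference has memory, the interfered user benefits from an input that also has memory. More recently, Wydaeghe \cite{Wyd} showed that the scheme with Gaussian inputs can miss the sum capacity of a two-sided Gaussian channel.

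In a Z-interference channel only Receiver 2 sees interference. Liu and Goldsmith \cite{LG} proved that the Han/Kobayashi region of such a channel is its capacity region under two conditions. The first says that the output entropy at Receiver 2 is the same for all codewords of Transmitter 2. The second combines two requirements: one input distribution of Transmitter 2 maximizes the output entropy whatever the interference, and the maximum always has the same value. Their main example is $Y_2=S\oplus X_2$, where $S$ is a noisy version of $X_1$ and $X_2$ ranges over a cyclic group.

In this paper, we ask how much of their theorem survives if the value of the maximum is allowed to vary. This happens in their example as soon as $X_2$ is confined to a subgroup. An i.i.d.\ input is then still optimal for Transmitter 2, so the source of gain described in \cite{NXY} is absent, and one might expect the Han/Kobayashi region to remain tight. We show that it does not, and we find the exact worst case. For every finite-alphabet channel in the enlarged class and every $R_2$, the Han/Kobayashi scheme gives Transmitter 1 at least the fraction $1-1/e\approx 0.632$ of its best possible rate. Conversely, for every $k$ there are modulo-additive channels in the class on which the $k$-letter scheme gives a fraction arbitrarily close to $1-1/e$. To our knowledge, the literature contains neither a guarantee of this kind nor a channel that satisfies the first condition of \cite{LG} and has a suboptimal Han/Kobayashi region.

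Section \ref{model} defines the class and recalls the Han/Kobayashi region. Section \ref{upper} states the $1-1/e$ guarantee, and Section \ref{example} describes the channels that meet it. Section \ref{compare} compares the two results, and Section \ref{conclusions} concludes. The proofs of both theorems are in the Appendix, Section \ref{appendix}.

\section{System Model}\label{model}
A Z-interference channel is a memoryless channel with transition probabilities $V_1(y_1|x_1)$ and $V_2(y_2|x_1,x_2)$. All alphabets are finite and logarithms are to base 2. Transmitter $i$ has a message for Receiver $i$, and the two messages are independent and uniform. We write $\cC$ for the closure of the set of rate pairs achievable with vanishing average error probability. Since $\cC$ depends only on $V_1$ and $V_2$, we take $Y_1$ and $Y_2$ to be conditionally independent given the inputs. The interference-free capacities are
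\begin{align}
C_1=\max_{p(x_1)}I(X_1;Y_1),\qquad C_2=\max_{x_1,\,p(x_2)}I(X_2;Y_2|X_1=x_1),
\end{align}
and $\cC\subseteq[0,C_1]\times[0,C_2]$.

In the following conditions the two inputs are independent. The first two are those of \cite{LG}, with $\tau=\max_{p(x_1)p(x_2)}H(Y_2)$.

\medskip\noindent
{\bf Condition 1}: For every $n$ and every $p(x_1^n)$, the entropy $H(Y_2^n|X_2^n=x_2^n)$ takes the same value for all $x_2^n$.

\medskip\noindent
{\bf Condition 2}: Some $p^*(x_2)$ gives $H(Y_2)=\tau$ for every $p(x_1)$.

\medskip\noindent
The class studied here is defined by Condition 1 and the following one.

\medskip\noindent
{\bf Condition 3}: There is a $p^*(x_2)$ such that, for every $n$ and every $p(x_1^n)$, the distribution $\prod_{i=1}^n p^*(x_{2i})$ maximizes $H(Y_2^n)$ over all $p(x_2^n)$.

\medskip
Condition 2 implies Condition 3. Indeed, by strict concavity of entropy, Condition 2 forces the law of $Y_2$ under $p^*$ to be the same for every $x_1$. The product input then gives $H(Y_2^n)=n\tau$, and no input gives more.

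Our main example is the \emph{subgroup channel}. Let $V_1$ and $p(s|x_1)$ be arbitrary, with $S$ taking values in a finite abelian group, and let
\begin{align}
Y_2=S\oplus X_2,\qquad \text{where $\mathcal{X}_2$ is a subgroup.}\label{subgroup}
\end{align}
Condition 1 holds because translation preserves entropy. Condition 3 holds with $p^*$ uniform, because adding an independent uniform element of $\mathcal{X}_2^n$ to $X_2^n$ makes it uniform and cannot decrease $H(Y_2^n)$. This example is related to earlier work as follows.
\begin{enumerate}
\item If the group is cyclic and $\mathcal{X}_2$ is all of it, then (\ref{subgroup}) is the channel of \cite[Fig.~1]{LG}, and Condition 2 holds.
\item The same two arguments apply whenever $Y_2$ consists of a state independent of the inputs and a state-dependent linear function of $(X_1,X_2)$ over a finite field. The class therefore includes finite-field fading channels with receiver state information and any number of antennas, among them those of \cite{ZG}.
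\item With uniform $X_2^n$, the rates of (\ref{subgroup}) involve three entropies: those of $Y_1^n$, of $S^n$, and of $S^n$ modulo the subgroup. The third is zero in \cite[Fig.~1]{LG}, where the Korner/Marton technique for two entropies suffices. Nair and Yazdanpanah \cite{NY} showed, for broadcast channels, that a combination of three such entropies need not reduce to a single letter.
\end{enumerate}

As in \cite{LG}, the Han/Kobayashi region $\GI$ of a Z-interference channel is the closure of the set of nonnegative pairs satisfying
\begin{align}
R_1&\le I(X_1;Y_1|Q),\label{hk1}\\
R_1&\le I(X_1;Y_1|U,Q)+I(U;Y_2|X_2,Q),\label{hk2}\\
R_2&\le I(X_2;Y_2|U,Q),\label{hk3}\\
R_1+R_2&\le I(X_1;Y_1|U,Q)+I(U,X_2;Y_2|Q)\label{hk4}
\end{align}
for some $p(q)p(x_1,u|q)p(x_2|q)$. The $k$-letter region $\GI^{(k)}$ is $1/k$ times the Han/Kobayashi region of $k$ uses of the channel regarded as a single use. Thus $\GI=\GI^{(1)}\subseteq\GI^{(k)}\subseteq\cC$. The capacity theorem of \cite{LG} states that $\cC=\GI$ under Conditions 1 and 2.

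\section{A Multiplicative Upper Bound on the Capacity Region}\label{upper}
We start from Ahlswede's limiting expression for the capacity region.

\begin{lemma}\cite{Ahl}\label{limit}
The region $\cC$ is the closure of the set of nonnegative pairs such that $nR_1\le I(X_1^n;Y_1^n)$ and $nR_2\le I(X_2^n;Y_2^n)$ for some $n$ and some independent $X_1^n$ and $X_2^n$.
\end{lemma}

Our first result says that stretching $\GI$ by the factor $e/(e-1)$ along the $R_1$ axis gives an outer bound.

\begin{theorem}\label{guarantee}
Let a Z-interference channel satisfy Conditions 1 and 3. If $(R_1,R_2)\in\cC$, then
\begin{align}
\big((1-1/e)R_1,\;R_2\big)\in\GI.
\end{align}
\end{theorem}

The proof is in Section \ref{proof1}. Its key point is the choice of the auxiliary variable. At time $i$, it contains everything that Receiver 2 observes at the other times, which guarantees that no part of $R_2$ is lost. It also contains each of the other outputs of Receiver 1 independently with probability $\beta$. The resulting value of $R_1$ obeys a differential inequality in $\beta$, and integrating it produces the constant. This last step is borrowed from the continuous greedy analysis of submodular maximization \cite{CCPV}.

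\section{Channels That Meet the Bound}\label{example}
Our main result is the following.

\begin{theorem}\label{main}
For every $0<\epsilon<1$ and every positive integer $k$, there is a subgroup channel (\ref{subgroup}) over a cyclic group, with $C_1\ge C_2\ge1/\epsilon$, such that
\begin{align}
\big(C_1-\epsilon,\;(1-\epsilon)C_2\big)\in\cC,\label{mainach}
\end{align}
while every $(R_1,R_2)\in\GI^{(j)}$ with $1\le j\le k$ satisfies
\begin{align}
\frac{R_1}{C_1}+\frac{R_2}{C_2}\le 2-\frac1e+\epsilon.\label{mainconv}
\end{align}
\end{theorem}

We describe the channel here and prove the theorem in Sections \ref{parameters}--\ref{proof2b}. The channel depends on small numbers $\delta,\theta$ and large integers $m,N,\ell,L,K$, which are fixed in Section \ref{parameters}.

An \emph{array} is an $m\times N$ matrix $M$ with entries in $\F_2^L$. For a row vector $\rho\in\F_2^m$ and a column vector $\kappa\in\F_2^N$, the combination of rows $\rho M$ has $NL$ bits and the combination of columns $M\kappa$ has $mL$ bits. For a subspace $\Lambda\subseteq\F_2^m$, we write $\Lambda M\kappa=(\rho M\kappa)_{\rho\in\Lambda}$. This is described by $L\dim\Lambda$ bits.

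Let $\mu$ be the law of the span of $c$ independent uniform vectors of $\F_2^m$, where $c$ is geometric with $\Pr[c\ge i]=(m/(m+1))^i$ for $i\ge0$. Every subspace has positive probability under $\mu$. If $\Lambda\sim\mu$, then
\begin{align}
\E\dim\Lambda\le\sum_{i=1}^m\Big(\frac m{m+1}\Big)^i=m\Big(1-\Big(\frac m{m+1}\Big)^m\Big)\le\Big(1-\frac1e\Big)m.\label{dim}
\end{align}
Conditioned on $c\ge1$, the span has the law of $\Lambda+\langle\rho\rangle$, where $\Lambda\sim\mu$ and $\rho$ is uniform and independent of $\Lambda$. Hence every function $f$ on subspaces with $f(\{0\})=0$ satisfies $\E f(\Lambda)=\frac m{m+1}\E f(\Lambda+\langle\rho\rangle)$, that is,
\begin{align}
\E\big[f(\Lambda+\langle\rho\rangle)-f(\Lambda)\big]=\frac1m\,\E f(\Lambda).\label{renewal}
\end{align}

A \emph{pattern} is a list $\omega=\big((\kappa_i,\Lambda_i)\big)_{i=1}^{(1+\delta)N}$ in which the $\kappa_i$ span $\F_2^N$ and each subspace $\Lambda$ occurs at most $(1+2\delta)N\mu(\Lambda)$ times. Let $\Omega$ be the set of patterns and $w=|\Omega|$. The \emph{key} of $M$ for the pattern $\omega$ is
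\begin{align}
\phi_\omega(M)=(\Lambda_iM\kappa_i)_{i=1}^{(1+\delta)N}.
\end{align}

There are three ways to read an array. The random choices in each are called its \emph{state}. They are independent of the inputs, are drawn afresh each time, and form part of the readout.
\begin{enumerate}
\item The \emph{row readout} $A(M)$ is $(\rho,\rho M)$, with $\rho$ uniform, with probability $m/N$. Otherwise it is blank.
\item The \emph{column readout} $B(M)$ is $(\kappa,\Lambda,\Lambda M\kappa)$, where $\kappa$ is uniform and $\Lambda\sim\mu$ is independent of $\kappa$.
\item The \emph{masked readout} $P(M,x_2)$, for $x_2\in\Z_{2^\ell}$, uses independent uniformly random functions $\psi_\omega$, $\omega\in\Omega$, from keys to $\Z_{2^\ell}$. It consists of these functions and the vector
\begin{align}
\big(x_2+\psi_\omega(\phi_\omega(M))\big)_{\omega\in\Omega}\in\Z_{2^\ell}^{\,\Omega}.\label{mask}
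\end{align}
\end{enumerate}

The input $X_1=(M_1,\dots,M_K)$ is a list of $K$ arrays, and $X_2\in\Z_{2^\ell}$. Using independent states, put
\begin{align}
\mathbf A=\big(A(M_s)\big)_{s=1}^K,\qquad \mathbf B=\big(B(M_s)\big)_{s=1}^K,\qquad \mathbf P=\big(\sigma,P(M_\sigma,X_2)\big),
\end{align}
where $\sigma$ is uniform on $\{1,\dots,K\}$. Further put
\begin{align}
\Gamma=KmL,\qquad D=(1-2\delta)\Gamma,\qquad\theta_1=(1-3\delta)\theta.
\end{align}
Receiver 1 is \emph{active} with probability $\theta_1$. It then observes the states of $\mathbf A$, a fresh uniformly random function $\psi_0$ with values in $\{0,1\}^D$, and $\psi_0(\mathbf A)$. Otherwise it observes an erasure. Receiver 2 observes $\mathbf B$ with probability $\theta$ (\emph{column mode}), observes $\mathbf P$ with probability $\theta$ (\emph{masked mode}), and otherwise observes an erasure (\emph{idle mode}). It knows the mode. Given $X_1$, the masked readout reveals $X_2$, so
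\begin{align}
C_1\le\theta_1D,\qquad C_2=\theta\ell.\label{caps}
\end{align}

This channel can be written in the form (\ref{subgroup}). In column and idle modes, append to $Y_2$ an independent uniform vector of $\Z_{2^\ell}^{\,\Omega}$, which changes no mutual information. Now every output ends in such a vector, and $x\in\Z_{2^\ell}$ acts freely on the outputs by adding $x$ to each coordinate of that vector. The output for the input $x_2$ is distributed as the output $S$ for the input $0$, moved by $x_2$. Number the orbits $0,\dots,d-1$ and choose a point in each. Give the point of orbit $i$, moved by $x$, the label $i+dx$. Then
\begin{align}
Y_2=S+dX_2\pmod{d\,2^\ell}.
\end{align}
This is the channel of \cite[Fig.~1]{LG}, with Transmitter 2 restricted to the multiples of $d$.

The idea of the construction is as follows. Suppose that Transmitter 1 repeats an array until Receiver 1 has collected nearly $m$ combinations of its rows. By then Receiver 2 has very likely collected the key for some pattern. Nobody knows in advance which pattern it will be, but any one key unmasks $X_2$ in (\ref{mask}). A Han/Kobayashi code must instead supply a key through its common variable $U$. By (\ref{renewal}), once a key is fixed the row readout is essentially no more informative than the column readout. The rate $R_1$ is then limited by the capacity of the cross link, which by (\ref{dim}) is at most about $(1-1/e)C_1$.

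\section{Comparison of the Han/Kobayashi and Capacity Regions}\label{compare}
Theorems \ref{guarantee} and \ref{main} match.

\begin{corollary}\label{sharp}
Fix $k\ge1$. The largest constant $\alpha$ such that
\begin{align}
(R_1,R_2)\in\cC\quad\Longrightarrow\quad(\alpha R_1,R_2)\in\GI^{(k)}
\end{align}
for all channels satisfying Conditions 1 and 3 is $\alpha=1-1/e$. The constant is the same for subgroup channels over cyclic groups.
\end{corollary}
\begin{proof}
Theorem \ref{guarantee} shows that $1-1/e$ has this property. If $\alpha$ has it, apply (\ref{mainconv}) to $(\alpha(C_1-\epsilon),(1-\epsilon)C_2)$. Since $C_1\ge1/\epsilon$, we get $\alpha(1-\epsilon^2)\le1-1/e+2\epsilon$. Now let $\epsilon\to0$.
\end{proof}

Under Condition 1, Liu and Goldsmith also showed that $\GI$ attains the sum capacity if a distribution maximizing their sum-rate bound satisfies $I(U;Y_1|Q)\ge I(U;Y_2|Q)$ \cite[Corollary 2]{LG}. Without that hypothesis the conclusion fails, even up to an additive constant.

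\begin{corollary}\label{sum}
Fix $k\ge1$. Over channels satisfying Conditions 1 and 3, the difference between the sum capacity and the largest sum rate in $\GI^{(k)}$ is unbounded.
\end{corollary}
\begin{proof}
Take the channel of Theorem \ref{main} with $\epsilon<1/(2e)$. Since $R_1\le C_1$ and $C_2\le C_1$, every pair in $\GI^{(k)}$ satisfies
\begin{align}
R_1+R_2=\Big(1-\frac{C_2}{C_1}\Big)R_1+C_2\Big(\frac{R_1}{C_1}+\frac{R_2}{C_2}\Big)\le C_1+\Big(1-\frac1e+\epsilon\Big)C_2.
\end{align}
The pair (\ref{mainach}) exceeds this by $(1/e-2\epsilon)C_2-\epsilon\ge 1/(e\epsilon)-3$.
\end{proof}

\section{Conclusions}\label{conclusions}
Under Conditions 1 and 2, the Han/Kobayashi scheme loses nothing \cite{LG}. We have shown that when Condition 2 is weakened to Condition 3, the worst-case loss in the interferer's rate, with the other rate held fixed, is exactly the fraction $1/e$. Coding over blocks of a fixed length does not improve this worst case.

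Our examples have very large alphabets and depend on the block length $k$ that they defeat. They also have $C_2$ much smaller than $C_1$, so the gap in Corollary \ref{sum} is large in bits but is a small fraction of the sum capacity. We leave open the best constant when both rates are scaled by the same factor. We also leave open whether Theorem \ref{guarantee} holds under Condition 1 alone, and we make no claim about the Gaussian Z-interference channel.

\section{Appendix}\label{appendix}

\subsection{Proof of Theorem \ref{guarantee}}\label{proof1}
Fix $n$ and $p(x_1^n)$. In $I(X_2^n;Y_2^n)=H(Y_2^n)-H(Y_2^n|X_2^n)$, the second term does not depend on $p(x_2^n)$ by Condition 1. By Condition 3, the first term is largest when $X_2^n$ is i.i.d.\ with law $p^*$. Take this $X_2^n$, and define $T_i=(X_{2i},Y_{2i})$ and
\begin{align}
r_1=\frac1nI(X_1^n;Y_1^n),\qquad r_2=\frac1nI(X_2^n;Y_2^n),\qquad t=\frac1nI(X_1^n;T^n).
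\end{align}
By Lemma \ref{limit}, and because $\GI$ is closed, it suffices to show that $((1-1/e)r_1,r_2)\in\GI$.

Given $X_1^n$, the $2n$ variables $T_i$, $Y_{1i}$ are independent, and the law of each depends only on the corresponding $X_{1i}$. So if $O$ is $T_i$ or $Y_{1i}$, and $W$ is any collection of the other $2n-1$ variables, then
\begin{align}
I(X_1^n;O|W)=I(X_{1i};O|W)=H(O|W)-H(O|X_{1i}).\label{mono}
\end{align}
This quantity can only decrease when $W$ is enlarged.

Write $T_{-i}=(T_j)_{j\ne i}$. Call $U_1,\dots,U_n$ \emph{admissible} if each $U_i$ includes $T_{-i}$ and the law of $(U_i,X_{1i},X_{2i},Y_{1i},Y_{2i})$ has the form $p(u,x_1)p^*(x_2)V_1(y_1|x_1)V_2(y_2|x_1,x_2)$. For an admissible family, define
\begin{align}
\Delta=\frac1n\sum_{i=1}^n\big(I(X_{1i};Y_{1i}|U_i)-I(X_{1i};T_i|U_i)\big).
\end{align}
Let $Q$ be uniform on $\{1,\dots,n\}$ and independent of everything else, and put $U=U_Q$, $X_1=X_{1Q}$, and so on. Then $\Delta=I(X_1;Y_1|U,Q)-I(X_1;Y_2|X_2,U,Q)$. The right sides of (\ref{hk1}), (\ref{hk2}) and (\ref{hk4}) are, respectively,
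\begin{align}
I(X_1;Y_1|Q)&\ge r_1,\\
\Delta+I(X_1;T|Q)&\ge\Delta+t,\\
\Delta+I(X_1,X_2;Y_2|Q)&\ge\Delta+\frac1nI(X_1^n,X_2^n;Y_2^n)=\Delta+t+r_2,
\end{align}
where each inequality holds because the channel is memoryless. For (\ref{hk3}), we have
\begin{align}
nr_2=\sum_{i=1}^nI(X_{2i};Y_2^n|X_2^{i-1})\le\sum_{i=1}^nI(X_{2i};Y_{2i},U_i)=nI(X_2;Y_2|U,Q),
\end{align}
because $U_i$ includes $T_{-i}$ and is independent of $X_{2i}$. It is therefore enough to find an admissible family with
\begin{align}
\Delta\ge(1-1/e)r_1-t.\label{goal}
\end{align}
If the right side is not positive, take $U_i=(T_{-i},X_{1i})$, for which $\Delta=0$. From now on, assume that it is positive.

For $0\le\beta\le1$, let the random set $\cE$ contain each of $1,\dots,n$ independently with probability $\beta$, independently of all other variables. Write $Y_{1\cE}=(Y_{1j})_{j\in\cE}$. The family
\begin{align}
U_i=\big(T_{-i},\;\cE\setminus\{i\},\;Y_{1\,\cE\setminus\{i\}}\big)
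\end{align}
is admissible. Denote its value of $\Delta$ by $\Delta(\beta)$. Expanding $I(X_{1i};Y_{1i},T_i|U_i)$ in two ways gives
\begin{align}
\Delta(\beta)=\frac1n\sum_{i=1}^nI(X_{1i};Y_{1i}|U_i,T_i)-\frac1n\sum_{i=1}^nI(X_{1i};T_i|U_i,Y_{1i}).\label{twosums}
\end{align}
Below, mutual informations are computed for a fixed set $\cE$, and $\E$ averages over that set. Define the polynomial
\begin{align}
g(\beta)=\frac1n\E\,I(X_1^n;T^n,Y_{1\cE}).
\end{align}
Then $g(0)=t$ and $g(1)\ge r_1$. Differentiating with respect to the inclusion probability of each index in turn gives
\begin{align}
g'(\beta)=\frac1n\sum_{i=1}^n\E\,I(X_1^n;Y_{1i}|T^n,Y_{1\,\cE\setminus\{i\}}).
\end{align}
By (\ref{mono}), this is the first term of (\ref{twosums}). For the second term, (\ref{mono}) gives
\begin{align}
\sum_{i=1}^nI(X_{1i};T_i|T_{-i},Y_{1\,\cE\cup\{i\}})&\le\sum_{i=1}^nI(X_1^n;T_i|T^{i-1},Y_{1\cE})\nonumber\\
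&=I(X_1^n;T^n,Y_{1\cE})-I(X_1^n;Y_{1\cE}).
\end{align}
The chain rule and (\ref{mono}) also give
\begin{align}
\E\,I(X_1^n;Y_{1\cE})\ge\E\sum_{i\in\cE}I(X_1^n;Y_{1i}|Y_1^{i-1})=\beta nr_1.
\end{align}
Substituting in (\ref{twosums}), we obtain
\begin{align}
\Delta(\beta)\ge g'(\beta)-g(\beta)+\beta r_1.
\end{align}
Multiplying by $e^{-\beta}$ and integrating yields
\begin{align}
\int_0^1e^{-\beta}\Delta(\beta)\,d\beta\ge\frac{g(1)}e-g(0)+\Big(1-\frac2e\Big)r_1\ge\Big(1-\frac1e\Big)r_1-t.
\end{align}
The right side is positive and $\int_0^1e^{-\beta}d\beta<1$. Hence some $\beta$ satisfies (\ref{goal}), which proves the theorem.

\subsection{Parameters and preliminary lemmas for Theorem \ref{main}}\label{parameters}
Given $\epsilon$ and $k$, choose the parameters in the following order.
\begin{enumerate}
\item Let $\delta\le\epsilon/13$ be the reciprocal of a positive integer, and let $\theta=\delta/(2k)$.
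\item Choose $m$ such that $4/(\delta^2m)+2^{-\delta m/2}\le\delta$.
\item Choose a multiple $N\ge m/\delta$ of $1/\delta$, and define the integer $\nu=(1+2\delta)N/\theta$. Take $N$ so large that each of the following has probability at least $1-\delta/2$:
\begin{itemize}
\item a Binomial$(\nu-1,\theta)$ variable is at least $(1+\delta)N$;
\item the states of $(1+\delta)N$ independent column readouts form a pattern.
\end{itemize}
This is possible by the law of large numbers, and because $(1+\delta)N$ uniform vectors fail to span $\F_2^N$ with probability at most $2^{-\delta N}$. The set $\Omega$ and its size $w\ge1$ are now fixed.
\item Choose $\ell\ge1/(\theta\delta)$. Then $C_2=\theta\ell\ge1/\epsilon$ and $1/\ell\le\delta$.
\item Choose a multiple $L$ of $1/\delta$ with $\delta L\ge\log(1+w^22^{\ell w})$. In particular, $\ell w\le\delta L$.
\item Finally, let $K$ be large, as specified in Section \ref{proof2a}.
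\end{enumerate}

We use two known facts. The first is the Korner/Marton identity, on which the converse in \cite{LG} rests. The second is the collision form of the leftover hash lemma.

\begin{lemma}\cite[page 314]{CK}\label{km}
For any random sequences $A^K$ and $B^K$, with $W_s=(B^{s-1},A_{s+1},\dots,A_K)$,
\begin{align}
H(A^K)-H(B^K)=\sum_{s=1}^K\big(H(A_s|W_s)-H(B_s|W_s)\big).
\end{align}
\end{lemma}

\begin{lemma}\cite{BBCM}\label{hash}
Let $\psi$ be a random function into a set of size $2^h$. Let $Z$ and $Z'$ have the same law, with $\psi,Z,Z'$ independent. If $\Pr[\psi(Z)=\psi(Z')]\le2^{-h}(1+\eta)$, then $H(\psi(Z)|\psi)\ge h-\log(1+\eta)$.
\end{lemma}
\begin{proof}
For each fixed $\psi$, the entropy is at least minus the logarithm of the collision probability. Average over $\psi$ and apply Jensen's inequality.
\end{proof}

\subsection{Proof of Theorem \ref{main}: the achievable pair}\label{proof2a}
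We apply Lemma \ref{limit} with $n=\nu^K$, indexing time by the points of the grid $\{1,\dots,\nu\}^K$. Attach an independent uniform array to every axis-parallel line of the grid. At time $i$, the $s$th array of $X_{1i}$ is the one attached to the line through $i$ in direction $s$. Thus each array is sent $\nu$ times, and the $K$ arrays sent at time $i$ share no other time. Let $X_2^n$ be i.i.d.\ uniform.

\emph{Receiver 2.} Suppose that time $i$ is in masked mode with $\sigma=s$. Each of the other $\nu-1$ times on the line through $i$ in direction $s$ independently supplies, with probability $\theta$, a column readout of the same array. By the choice of $N$, with probability at least $1-\delta$ there are at least $(1+\delta)N$ of these, and the states of the first $(1+\delta)N$ form a pattern $\omega$. The receiver then knows the key for $\omega$ and recovers $X_{2i}$ from (\ref{mask}). This event depends only on modes and states, which are observed and are independent of $X_2^n$. Hence
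\begin{align}
\frac1nI(X_2^n;Y_2^n)\ge\frac1n\sum_iI(X_{2i};Y_2^n)\ge(1-\delta)\theta\ell\ge(1-\epsilon)C_2.\label{ach2}
\end{align}

\emph{Receiver 1.} Let $O_i$ consist of the outputs of Receiver 1 at all times other than $i$, together with the complete readouts $\mathbf A$ at those of these times when it is active. Since the channel is memoryless and conditioning reduces entropy,
\begin{align}
I(X_1^n;Y_1^n)\ge\sum_i\big(H(Y_{1i}|O_i)-H(Y_{1i}|X_{1i})\big)=\sum_iI(X_{1i};Y_{1i}|O_i).\label{loo}
\end{align}
The $i$th term is $\theta_1$ times the entropy of $\psi_0(\mathbf A)$ at an active time $i$, conditioned on $\psi_0$, on the states at time $i$, and on $O_i$.

Fix an active time $i$. Call the index $s$ \emph{fresh} if the row readout of the $s$th array at time $i$ is not blank and its vector $\rho$ lies outside the span of the vectors with which that array is read in $O_i$. The number of those vectors is binomial, with mean at most
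\begin{align}
\nu\theta_1m/N=(1+2\delta)(1-3\delta)m\le(1-\delta)m.
\end{align}
By Chebyshev's inequality, it exceeds $(1-\delta/2)m$ with probability at most $4/(\delta^2m)$. If it does not, then $\rho$ lies in their span with probability at most $2^{-\delta m/2}$. By the choice of $m$, the index $s$ is fresh with probability at least $(1-\delta)m/N$.

The $K$ lines through $i$ meet only at $i$, so the $K$ freshness events are independent. By Hoeffding's inequality, the number $F$ of fresh indices satisfies
\begin{align}
NLF\ge(1-3\delta/2)\Gamma=D+\delta\Gamma/2\label{fresh}
\end{align}
except with probability at most $\exp(-K\delta^2m^2/(2N^2))$.

Given $O_i$ and the states at time $i$, the values $\rho M_s$ for fresh $s$ are independent and uniform, and the rest of $\mathbf A$ is determined. So $\mathbf A$ is uniform on $2^{NLF}$ values. When (\ref{fresh}) holds, Lemma \ref{hash} applies to $\psi_0$ with $h=D$ and $\eta=2^{-\delta\Gamma/2}$. From (\ref{loo}),
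\begin{align}
\frac1nI(X_1^n;Y_1^n)\ge\theta_1\Big(1-e^{-K\delta^2m^2/(2N^2)}\Big)\Big(D-\log\big(1+2^{-\delta\Gamma/2}\big)\Big).\label{ach1}
\end{align}
Both $D$ and $\Gamma$ are proportional to $K$. Hence the right side of (\ref{ach1}) is $\theta_1D-o(1)$ as $K\to\infty$. The left side is at most $C_1$, and by (\ref{caps}) we have $C_1\le\theta_1D=(1-5\delta+6\delta^2)\theta\Gamma$. We may therefore fix $K$ so large that
\begin{align}
\frac1nI(X_1^n;Y_1^n)\ge C_1-\epsilon,\qquad C_2\le(1-5\delta)\theta\Gamma\le C_1\le\theta\Gamma.\label{fixK}
\end{align}
Together with (\ref{ach2}) and Lemma \ref{limit}, this proves (\ref{mainach}) and $C_1\ge C_2$.

\subsection{Proof of Theorem \ref{main}: the Han/Kobayashi region}\label{proof2b}
For a random array $M$ with an arbitrary distribution, define
\begin{align}
a(M)=\frac{\E_\rho H(\rho M)}{NL},\qquad b(M)=\frac{\E_{\kappa,\Lambda}H(\Lambda M\kappa)}{mL},
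\end{align}
where each entropy is computed for a fixed state. Both numbers lie in $[0,1]$, and
\begin{align}
I(M;A(M))=mL\,a(M),\qquad I(M;B(M))=mL\,b(M).\label{ab}
\end{align}

We first compare the two readouts when a key is fixed. The shift of $\kappa$ used here was suggested by the classical treatment of spaces of matrices of bounded rank \cite{Fla}.

\begin{lemma}\label{rowcol}
If $\phi_\omega(M)$ is constant for some pattern $\omega$, then $a(M)\le b(M)+3\delta$.
\end{lemma}
\begin{proof}
Let $\omega=((\kappa_i,\Lambda_i))_i$, and fix $\rho$ and $\kappa$. The $\kappa_i$ span $\F_2^N$, so the values $\rho M\kappa_i$ determine $\rho M$. Therefore
\begin{align}
H(\rho M)&\le H(M\kappa)+\sum_iH(\rho M\kappa_i|M\kappa)\nonumber\\
&=H(M\kappa)+\sum_iH\big(\rho M(\kappa+\kappa_i)\big|M\kappa\big)\nonumber\\
&\le mL+\sum_iH\big(\rho M(\kappa+\kappa_i)\big|\Lambda_iM(\kappa+\kappa_i)\big).\label{shift}
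\end{align}
The last step holds because $\Lambda_iM\kappa_i$ is constant, which makes $\Lambda_iM(\kappa+\kappa_i)$ a function of $M\kappa$.

Put $f(\Lambda)=\E_\kappa H(\Lambda M\kappa)$. When $\kappa$ is uniform, so is $\kappa+\kappa_i$. The average over $\kappa$ of the $i$th term in (\ref{shift}) is thus $f(\Lambda_i+\langle\rho\rangle)-f(\Lambda_i)$, which is nonnegative. Each subspace $\Lambda$ occurs at most $(1+2\delta)N\mu(\Lambda)$ times in $\omega$. Averaging also over $\rho$ and using (\ref{renewal}), we get
\begin{align}
NL\,a(M)&\le mL+(1+2\delta)N\,\E\big[f(\Lambda+\langle\rho\rangle)-f(\Lambda)\big]\nonumber\\
&=mL+(1+2\delta)NL\,b(M).
\end{align}
The lemma follows from $m/N\le\delta$ and $b(M)\le1$.
\end{proof}

The masked readout conveys $X_2$ only to the extent that some key is nearly fixed. This gives a tradeoff for every distribution of $M$.

\begin{lemma}\label{tradeoff}
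For all independent $M$ and $X_2$,
\begin{align}
a(M)-b(M)+\frac{I(X_2;P(M,X_2))}{\ell}\le1+5\delta.
\end{align}
\end{lemma}
\begin{proof}
Call a pair $(\omega,v)$ \emph{heavy} if $\Pr[\phi_\omega(M)=v]\ge2^{-\ell w}/w$. There are at most $w^22^{\ell w}$ heavy pairs. Order $\Omega$, and let $J$ be the first heavy pair among the pairs $(\omega,\phi_\omega(M))$, with $J=0$ if none is heavy. Then $J$ is a function of $M$, and $H(J)\le\delta L$ by the choice of $L$. Let $\pi=\Pr[J=0]$.

Conditioning on $J$ lowers $a$ on average by at most $H(J)/(NL)\le\delta$, and does not raise $b$ on average. Given any nonzero value of $J$, Lemma \ref{rowcol} applies. Given $J=0$, we use $a-b\le1$. Hence
\begin{align}
a(M)-b(M)\le\pi+4\delta.\label{part1}
\end{align}

Suppose that $\pi>0$, and let $M',M''$ be independent, each with the law of $M$ given $J=0$. Each value of $\phi_\omega(M')$ has probability at most $2^{-\ell w}/(w\pi)$. By the union bound, $M'$ and $M''$ have the same key for some pattern with probability at most $2^{-\ell w}/\pi$. Write $\Psi(M)=(\psi_\omega(\phi_\omega(M)))_{\omega\in\Omega}$. If the keys of $M'$ and $M''$ differ for every pattern, then $\Psi(M')=\Psi(M'')$ with probability $2^{-\ell w}$. Lemma \ref{hash} now gives
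\begin{align}
H(\Psi(M)|\Psi,J=0)\ge\ell w-\log(1+1/\pi).
\end{align}
The vector (\ref{mask}) has entropy at most $\ell w$, and given $X_2$ it is a translate of $\Psi(M)$. Therefore $I(X_2;P(M,X_2)|J=0)\le\log(1+1/\pi)$. Since $X_2$ is independent of $J$ and $H(X_2)\le\ell$,
\begin{align}
I(X_2;P(M,X_2))&\le I(X_2;P(M,X_2)|J)\nonumber\\
&\le(1-\pi)\ell+\pi\log(1+1/\pi)\le(1-\pi)\ell+1.\label{part2}
\end{align}
The last step is Bernoulli's inequality $(1+1/\pi)^\pi\le2$. The final bound is trivially true if $\pi=0$. Divide (\ref{part2}) by $\ell$, add (\ref{part1}), and use $1/\ell\le\delta$.
\end{proof}

The tradeoff extends to $K$ arrays with arbitrary dependence.

\begin{lemma}\label{layers}
For all independent $X_1=(M_1,\dots,M_K)$ and $X_2$,
\begin{align}
\frac{I(X_1;\mathbf A)-I(X_1;\mathbf B)}{\Gamma}+\frac{I(X_2;\mathbf P)}{\ell}\le1+5\delta.
\end{align}
\end{lemma}
\begin{proof}
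Apply Lemma \ref{km} with $A_s=A(M_s)$ and $B_s=B(M_s)$. Since $H(\mathbf A|X_1)=\sum_sH(A_s|M_s)$, and likewise for $\mathbf B$, it gives
\begin{align}
I(X_1;\mathbf A)-I(X_1;\mathbf B)=\sum_{s=1}^K\big(I(M_s;A_s|W_s)-I(M_s;B_s|W_s)\big).
\end{align}
The variable $X_2$ is independent of $(M_s,W_s)$, so
\begin{align}
I(X_2;\mathbf P)=\frac1K\sum_{s=1}^KI(X_2;P(M_s,X_2))\le\frac1K\sum_{s=1}^KI(X_2;P(M_s,X_2)|W_s).
\end{align}
Apply Lemma \ref{tradeoff} and (\ref{ab}) to the law of $M_s$ given each value of $W_s$, and average over these values and over $s$.
\end{proof}

We now prove (\ref{mainconv}). Let $j\le k$, and let $(jR_1,jR_2)$ satisfy (\ref{hk1})--(\ref{hk4}) for $j$ uses of the channel and some $p(q)p(x_1^j,u|q)p(x_2^j|q)$. By (\ref{subgroup}), $I(U;Y_2^j|X_2^j,Q)=I(U;S^j|Q)$. Hence (\ref{hk2}) and (\ref{hk3}) read
\begin{align}
jR_1&\le I(X_1^j;Y_1^j|U,Q)+I(X_1^j;S^j|Q)-I(X_1^j;S^j|U,Q),\label{b1}\\
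jR_2&\le I(X_2^j;Y_2^j|U,Q).\label{b2}
\end{align}
Let $\mathbf A_i,\mathbf B_i,\mathbf P_i$ be the readouts of the inputs at time $i$. We bound the four terms in turn.

Memorylessness, data processing and $\theta_1\le\theta$ give
\begin{align}
I(X_1^j;Y_1^j|U,Q)\le\theta\sum_{i=1}^jI(X_{1i};\mathbf A_i|U,Q).\label{t1}
\end{align}
By (\ref{dim}), a use in column mode carries at most $(1-1/e)\Gamma$ bits about $X_1$. A use in masked mode carries at most $\ell w\le\delta\Gamma$ bits. Thus
\begin{align}
I(X_1^j;S^j|Q)\le j\theta\Gamma\,(1-1/e+\delta).\label{t2}
\end{align}

The other two terms are averages over the sequence of modes, which is observed and is independent of the inputs and of $(U,Q)$. For each $i$, all times other than $i$ are idle with probability at least $1-2k\theta=1-\delta$. Keep only the sequences in which one time is in column mode and the rest are idle. Since $I(X_{1i};\mathbf B_i|U,Q)\le\Gamma$, we obtain
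\begin{align}
I(X_1^j;S^j|U,Q)\ge\theta\sum_{i=1}^jI(X_{1i};\mathbf B_i|U,Q)-j\theta\delta\Gamma.\label{t3}
\end{align}
In (\ref{b2}), the sequence in which time $i$ is masked and the rest are idle has probability at most $\theta$ and contributes $I(X_{2i};\mathbf P_i|U,Q)$. Every other sequence contributes at most $\ell$ times its number of masked times, since only those letters of $X_2^j$ affect the output. The probability that time $i$ is masked while another time is not idle is at most $\theta\delta$. Thus
\begin{align}
I(X_2^j;Y_2^j|U,Q)\le\theta\sum_{i=1}^jI(X_{2i};\mathbf P_i|U,Q)+j\theta\delta\ell.\label{t4}
\end{align}

Given $(U,Q)$, the inputs $X_{1i}$ and $X_{2i}$ are independent, so Lemma \ref{layers} applies conditionally for each $i$. Combining it with (\ref{b1})--(\ref{t4}) gives
\begin{align}
\frac{R_1}{\theta\Gamma}+\frac{R_2}{\theta\ell}\le(1+5\delta)+\Big(1-\frac1e+\delta\Big)+2\delta=2-\frac1e+8\delta.
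\end{align}
Finally, $C_2=\theta\ell$, while $R_1\le C_1$ and (\ref{fixK}) give
\begin{align}
\frac{R_1}{C_1}-\frac{R_1}{\theta\Gamma}=\frac{R_1}{C_1}\Big(1-\frac{C_1}{\theta\Gamma}\Big)\le5\delta.
\end{align}
Since $13\delta\le\epsilon$, the pair satisfies (\ref{mainconv}). The inequality passes to the closure, which completes the proof of Theorem \ref{main}.

\end{document}
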